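# Weighted Similarity Estimation in Data Streams: A Short Proof by Randomized Rounding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Users rate items with integers from $1$ to $r$, and the timestamped ratings arrive as a stream. The main theorem of Ahmed, Kutzkov and Nikitaki states that sketches of size $O(r^2/\varepsilon^2)$ estimate the time-constrained inner product of any fixed users $u,v$ within $\varepsilon(\|u\|_1+\|v\|_1)$, with probability $2/3$. A short, self-contained proof is given here. Every term of the inner product is rounded at random, using the hash value that also selects the sample. The rounded sum is accurate by Chebyshev's inequality. By Markov's inequality, the sketches are likely to hold all of its nonzero terms. One pairwise independent hash function suffices, and an update takes time $O(\log(r/\varepsilon))$.

## REFERENCES CITED

[1] M. Ahmed, K. Kutzkov, S. Nikitaki, *Weighted similarity estimation in data streams with applications to collaborative filtering and viral marketing*, US Patent 10,713,579 B2, 2020.

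[2] D. Kempe, J. Kleinberg, É. Tardos, *Maximizing the spread of influence through a social network*, KDD 2003.

[3] A. Goyal, F. Bonchi, L. V. S. Lakshmanan, *Learning influence probabilities in social networks*, WSDM 2010.

[4] K. Kutzkov, A. Bifet, F. Bonchi, A. Gionis, *STRIP: stream learning of influence probabilities*, KDD 2013.

[5] M. Daliri, J. Freire, C. Musco, A. Santos, H. Zhang, *Sampling methods for inner product sketching*, arXiv:2309.16157.

[6] M. Daliri, J. Freire, C. Musco, A. Santos, H. Zhang, *Simple analysis of priority sampling*, arXiv:2308.05907.

[7] E. Ohlsson, *Sequential Poisson sampling*, J. Official Statistics 14(2), 1998.

[8] N. Duffield, C. Lund, M. Thorup, *Priority sampling for estimation of arbitrary subset sums*, J. ACM 54(6), 2007.

[9] C. Estan, J. F. Naughton, *End-biased samples for join cardinality estimation*, ICDE 2006.

[10] M. Thorup, *Bottom-k and priority sampling, set similarity and subset sums with minimal independence*, STOC 2013.

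[11] A. Andoni, R. Krauthgamer, K. Onak, *Streaming algorithms via precision sampling*, arXiv:1011.1263.

[12] G. Cormode, S. Tirthapura, B. Xu, *Time-decaying sketches for robust aggregation of sensor data*, SIAM J. Comput. 39(4), 2009.

[13] E. Cohen, *Multi-objective weighted sampling*, arXiv:1509.07445.

[14] J. L. Carter, M. N. Wegman, *Universal classes of hash functions*, J. Comput. Syst. Sci. 18(2), 1979.

## FIELD

This paper concerns the analysis of one-pass sketches for comparing rating vectors under a time constraint.

## BACKGROUND

If one user repeatedly rates items soon after another does, the first may be following the second. Measuring this effect across a large network calls for small summaries that retain both ratings and times.

Kempe et al. [2] studied how to maximize the spread of influence when the propagation probabilities are given. Goyal et al. [3] learned such probabilities from logs, and Kutzkov et al. [4] did so for streams of binary actions.

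Ahmed et al. [1] treat ratings up to $r$. Their Theorem 3 estimates an inner product within $\varepsilon r(\|u\|_1+\|v\|_1)$ in space $O(r/\varepsilon^2)$. Their main result, Theorem 4, estimates a time-constrained inner product within $\varepsilon(\|u\|_1+\|v\|_1)$, in space $O(r^2/\varepsilon^2)$ and update time $O(r\log(1/\varepsilon))$. The argument splits each vector into $r$ binary vectors, estimates $r^2$ Jaccard-type ratios by min-wise hashing, and converts those ratios into intersection sizes.

The simplest earlier route that I know is that of Daliri et al. [5], who divide each sampled product by a joint inclusion probability. Their statements have no time constraint, but one can be inserted into their proofs. Their threshold sampling has a short analysis and a sketch of random size. Their priority sampling has a fixed size, at the cost of analyzing random thresholds by the method of [6].

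Several ingredients used below are known:

- The sketch is a priority sample [7, 8]. Coordinating weighted samples through a shared hash function to estimate inner products appears in [9, 5].
- Thorup [10] compares fixed-size samples with deterministic thresholds under pairwise independence.
- Estimating a sum by counting the scaled terms that exceed a random value appears in threshold sampling (see [8]) and precision sampling [11]. Unbiased random rounding is classical.
- A sample drawn for one set of weights can serve smaller weights chosen later [12, 13].

The contribution here is to apply rounding to the products themselves, so that the probability of an item being stored never has to be computed.

## SUMMARY

Each user keeps the sum of their ratings and the $s$ records with the smallest ratio of hash value to rating. A query chooses a scale from the two sums. It then rounds every available product to that scale and adds the results.

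The proof first considers the rounded sum over *all* items, which does not involve the sketches. A product rounds to a nonzero value only if its hash value is small compared with both ratings. With probability at least $5/6$, so few records have such a small hash value that all of them are stored. The query then returns the full rounded sum exactly.

## BRIEF DESCRIPTION OF THE DRAWINGS

FIG. 1 lists the update and query procedures.

## DETAILED DESCRIPTION

The items are $I=\{1,\dots,n\}$. As in [1], ratings are positive integers bounded by $r=r_{max}$. A user is thus a vector $u\in\{0,\dots,r\}^n$, where $0$ means unrated. Write $I_u$ for its support, $|u|=\sum_i u_i$, and $\|u\|$ for its Euclidean norm. For each user $u$ and each $i\in I_u$, the stream delivers one *record* $(i,u_i,t_{ui})$, where $t_{ui}$ is a timestamp. The order is arbitrary.

A *constraint* $\Omega$ assigns to each $i\in I_u\cap I_v$ a bit $\Omega_i$, computable in constant time from the two records. For all other items, $\Omega_i=0$. The time window of [1] sets $\Omega_i=1$ when $0\le t_{vi}-t_{ui}\le\tau$. The quantity to be estimated is

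$$uv_\Omega=\sum_{i\in I}w_i,\qquad w_i=u_iv_i\Omega_i .$$

Accepting all common items gives the ordinary inner product $uv$. The terms are integers satisfying

$$0\le w_i\le r\min(u_i,v_i). \tag{1}$$

Space is counted in words, each holding a timestamp or $O(\log(nr/\varepsilon))$ bits. Word operations take constant time. The stream, the queried pair and the constraint are independent of the algorithm's random choices. The constraint need not be known until the query. Throughout, $0<\varepsilon\le 1/2$ and logarithms are binary.

### Rounding Approach

Fix in advance a prime $p$ with $12r^2n\le p\le 24r^2n$. Choose $a,b$ independently and uniformly from $\{0,\dots,p-1\}$. All users share the linear hash function [14]

$$h(i)=\frac{(ai+b)\bmod p}{p}.$$

For $i\ne j$, the map $(a,b)\mapsto(ai+b,aj+b)$ is a bijection modulo $p$. The hash values are therefore pairwise independent and uniform on $\{0,1/p,\dots,(p-1)/p\}$. In particular,

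$$\Pr[h(i)<x]=\min(x,1)\quad\text{whenever $x\ge0$ is a multiple of $1/p$.} \tag{2}$$

The *key* of a record $(i,u_i,t_{ui})$ is $h(i)/u_i$. The sketch of $u$ consists of the counter $|u|$ and the set $H_u$ of its $s$ records with the smallest keys. Ties are broken by item number, and a user with fewer than $s$ records keeps them all.

For a query, let $N=|u|+|v|$. If $N=0$, return $0$. Otherwise let $\lambda$ be $s/(6rN)$ rounded down to a multiple of $1/p$. Since $N\le2rn$, the number being rounded is at least $1/p$, so

$$\frac{s}{12rN}\le\lambda\le\frac{s}{6rN}. \tag{3}$$

The scale $\lambda$ does not depend on $h$. The estimate is

$$Z=\frac1\lambda\sum_{i\text{ stored in both }H_u\text{ and }H_v}\big\lceil\lambda w_i-h(i)\big\rceil .$$

```
UPDATE(u, i, u_i, t_ui)
    add u_i to the counter |u|
    insert (i, u_i, t_ui) into H_u with key h(i)/u_i
    if H_u has more than s records, delete the one with the largest key

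ESTIMATE(u, v, Ω)
    N = |u| + |v|;  if N = 0, return 0
    λ = floor(p·s / (6·r·N)) / p
    return (1/λ) · Σ ceil(λ·u_i·v_i·Ω_i − h(i)) over items in both sketches
```

**FIG. 1**

**Lemma 1.** *Let $x\ge0$ be a multiple of $1/p$, and let $X=\lceil x-h(i)\rceil$. Then $E[X]=x$ and $\operatorname{Var}[X]\le x$. Moreover, $X=0$ unless $h(i)<x$.*

*Proof.* Let $f$ be the fractional part of $x$. Then $X$ equals $\lfloor x\rfloor$ plus the indicator of $h(i)<f$, an event of probability $f$ by (2). Its mean is therefore $x$, and its variance is $f(1-f)\le x$. If $h(i)\ge x$, then $-1<x-h(i)\le0$, so $X=0$. ∎

The next statement contains Theorem 3 of [1]. It also allows a constraint and saves a factor $r$ in space.

**Theorem 1.** *For integer ratings bounded by $r$, the one-pass sketch with $s=\lceil36/\varepsilon^2\rceil$ uses $O(1/\varepsilon^2)$ words per user, $O(\log(1/\varepsilon))$ time per record and $O(1/\varepsilon^2)$ time per query, all in the worst case. For any users $u,v$ and any constraint $\Omega$, with probability at least $2/3$,*

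$$|Z-uv_\Omega|\le\varepsilon r(|u|+|v|).$$

*Proof.* Assume $N>0$, and let

$$Y=\frac1\lambda\sum_{i\in I}\big\lceil\lambda w_i-h(i)\big\rceil .$$

*The full sum is accurate.* By Lemma 1, $E[Y]=uv_\Omega$. Summing (1) gives $uv_\Omega\le rN/2$. Pairwise independence, Lemma 1 and (3) now give

$$\operatorname{Var}[Y]\le\frac{uv_\Omega}{\lambda}\le\frac{6r^2N^2}{s}\le\frac{(\varepsilon rN)^2}{6}.$$

By Chebyshev's inequality, $|Y-uv_\Omega|\le\varepsilon rN$ with probability at least $5/6$.

*The sketches hold its nonzero terms.* Call a record *low* if its key is below $\lambda r$. By (2), a record with rating $u_i$ is low with probability at most $\lambda ru_i$. The expected number of low records of $u$ and $v$ together is thus at most $\lambda rN\le s/6$. By Markov's inequality, with probability at least $5/6$ there are at most $s$ of them, and then all are stored. By Lemma 1 and (1), a nonzero term of $Y$ has

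$$h(i)<\lambda w_i\le\lambda r\min(u_i,v_i),$$

so both of its records exist and are low. Hence $Z=Y$ with probability at least $5/6$. A union bound gives the error guarantee.

*Resources.* Keep $H_u$ in two balanced search trees, one ordered by key and one by item. This takes $O(s)$ words and $O(\log s)$ time per update. A query merges the two item orders in time $O(s)$, with no preprocessing. Keys are compared by cross-multiplication, and $p\lambda$ and $ph(i)$ are integers, so all arithmetic is exact. ∎

The main theorem, Theorem 4 of [1], follows by a change of parameter.

**Theorem 2.** *For a stream of timestamped integer ratings bounded by $r$, there is a one-pass sketch with $O(r^2/\varepsilon^2)$ words per user and update time $O(\log(r/\varepsilon))$, and hence $O(r\log(1/\varepsilon))$. For any users $u,v$ and any constraint $\Omega$, their sketches yield in time $O(r^2/\varepsilon^2)$ an estimate $Z$ such that, with probability at least $2/3$,*

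$$|Z-uv_\Omega|\le\varepsilon(|u|+|v|).$$

*Proof.* Apply Theorem 1 with $\varepsilon/r$ in place of $\varepsilon$. Since $\log r\le r-1$ and $\log(1/\varepsilon)\ge1$, it holds that $\log(r/\varepsilon)\le r\log(1/\varepsilon)$. ∎

**Remark.** If exact real arithmetic is allowed, both theorems hold for real entries in $[-r,r]$, with $|u|=\sum_i|u_i|$. Let $h(i)$ be the fractional part of $ai+b$, with $a,b$ independent and uniform in $[0,1)$. Then $h(i)$ is uniform and independent of $a$, while $(j-i)a$ is uniform modulo $1$ for $j\ne i$. So the hash values are pairwise independent, and (2) holds for every real $x\ge0$. Use the keys $h(i)/|u_i|$ and the terms $\operatorname{sgn}(w_i)\lceil\lambda|w_i|-h(i)\rceil$. These terms have mean $\lambda w_i$ and variance at most $\lambda|w_i|$. The proof then applies with absolute values in (1).

### Cosine Similarity and Pearson Correlation

Let $\tilde u=|u|/|I_u|$ and $\|\hat u\|^2=\sum_{i\in I_u}(u_i-\tilde u)^2$. The constrained measures of [1] are

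$$\cos_\Omega(u,v)=\frac{uv_\Omega}{\|u\|\|v\|},\qquad \rho_\Omega(u,v)=\frac{\sum_i(u_i-\tilde u)(v_i-\tilde v)\Omega_i}{\|\hat u\|\|\hat v\|}.$$

Two further counters, for $|I_u|$ and $\|u\|^2$, determine the means and the denominators.

**Corollary 1.** *For integer ratings bounded by $r$, each of the following estimates succeeds with probability at least $2/3$, provided its denominator is nonzero.*

*(a) With the resources of Theorem 1, $\cos_\Omega(u,v)$ is estimated within $\varepsilon rN/(\|u\|\|v\|)$. If $I_u=I_v$, this error is at most $2\varepsilon r$ times the unconstrained cosine.*

*(b) With the resources of Theorem 2, $\rho_\Omega(u,v)$ is estimated within $4\varepsilon rN/(\|\hat u\|\|\hat v\|)$.*

*Proof.* For (a), divide $Z$ by $\|u\|\|v\|$. If $I_u=I_v$, summing $u_i+v_i\le2u_iv_i$ over the common support gives $N\le2uv$.

For (b), expand the numerator as

$$\sum_iu_iv_i\Omega_i-\tilde v\sum_iu_i\Omega_i-\tilde u\sum_iv_i\Omega_i+\frac{\tilde u\tilde v}{r}\sum_ir\Omega_i .$$

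In each of the four sums, the terms are integers, are computable from the two records, and satisfy (1). The proof of Theorem 1 used nothing else about $w_i$. So the sketch of Theorem 2 estimates each sum within $\varepsilon N$ with probability at least $2/3$.

Take the median over $45$ independent sketches. By Hoeffding's inequality, each median fails with probability at most $e^{-45/18}<1/12$. All four therefore succeed with probability at least $2/3$. Each coefficient has absolute value at most $r$, which gives the stated error. ∎

### Comparison with Earlier Proofs

Table 1 lists what each argument needs besides standard tail inequalities.

**TABLE 1**

| Argument | Hard size bound | Hashing assumed | Steps in the analysis |
|---|---|---|---|
| Ahmed et al. [1] | Yes | Approximately min-wise | Binary decomposition; variance of a sample without replacement; perturbation of quotients; combination of $r^2$ estimates |
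| Threshold sampling [5] | No | Fully random | Joint inclusion probabilities; separation of those equal to $1$; variance bound for the inversely weighted products |
| Priority sampling [5, 6] | Yes | Fully random | The steps of threshold sampling; conditioning with one or two items removed; vanishing covariances; expected reciprocal of a random threshold |
| This paper | Yes | Pairwise independent | Mean and variance of one indicator; inequality (1) |

The threshold analysis of [5] could also be run with pairwise independence, and the Markov step above would give it a hard size bound. It would still need the three steps in its row, because each product has its own inverse-probability weight. Rounding all products to one scale replaces those steps with the bound $\operatorname{Var}[X]\le E[X]$.

The longer analysis in [5] does give more than the theorem of [1] asks for. Its estimators are unbiased, and its error bounds use Euclidean norms and need no bound on the entries. Neither property is claimed for $Z$.

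**What is proved is:**

1. The main theorem of [1], for integer ratings bounded by $r$, with its stated space, error and success probability, and with worst-case update time $O(\log(r/\varepsilon))$.
2. Theorem 3 of [1] for the same ratings, with space $O(1/\varepsilon^2)$ and with a constraint allowed.
3. The cosine and Pearson estimates of Corollary 1.
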